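\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\DeclareMathOperator{\vrad}{vrad}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\sZ}{\mathsf{Z}}

\begin{document}

\title{How far volume determines thresholds for random induced states}
\author{Claude}
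\date{Autonomous unpublished manuscript}

\begin{abstract}
Aubrun, Szarek and Ye located the separability threshold for random
induced states on $\C^d\otimes\C^d$ up to a factor $\log^2 d$, and
proposed their method for other convex properties. We show that no
logarithm need be lost for any closed convex set of states $\cK$ that
contains the separable states and is invariant under local unitaries.
Among environments of dimension at least $d^2$, the threshold for
membership in $\cK$ is the inverse square of its volume radius, up to
universal constants. Two examples mark the limits of this principle.
Under local Clifford symmetry it can fail by a factor $\log d$. For $k$
parties of equal dimension it holds if $k\le4$ and can fail by a power
of $d$ if $k\ge5$; for every fixed $k$ we give the correct formula,
which involves the volumes of the sets of marginals. The main ingredient
is a dimension-free $MM^*$-estimate for invariant convex bodies of
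tensors of fixed order. It applies, for instance, to every
$O(d)^q$-invariant norm on $(\R^d)^{\otimes q}$.
\end{abstract}

\maketitle

\section{Introduction}

A random induced state is the marginal of a uniformly distributed pure
state of a system and its environment. As the dimension $s$ of the
environment grows, the marginal approaches the maximally mixed state and
loses its quantum correlations one after another. Since the work of
Hayden, Leung and Winter \cite{HLW}, much effort has gone into finding
the values of $s$ at which these losses occur.

Aubrun, Szarek and Ye \cite{ASY} turned this into a geometric problem.
The threshold for membership in a convex set of states is governed by
the mean width of the \emph{polar} set. That quantity is usually hard to
reach, whereas the volume and the mean width of the set itself are often
known. They passed from one to the other by the $MM^*$-estimate of
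Figiel, Tomczak-Jaegermann and Pisier, and placed the separability
threshold on $\C^d\otimes\C^d$ between $cd^3$ and $Cd^3\log^2d$. In
Section 7.3 of \cite{ASY} they ask whether the logarithm is necessary,
and note that for the set of all states the general argument loses a
factor which is not really there. In Section 7.4 they propose the method
for all convex properties with enough symmetry, for example invariance
under local unitaries.

The question we study is how accurate such a method can be made:
\emph{does the size of a symmetric property determine its threshold?}

General convexity cannot give a positive answer. The optimal
$MM^*$-estimate for arbitrary convex bodies has recently been obtained
by Bizeul \cite{Biz}, following work of Bizeul and Klartag, and the
optimal comparison between mean width and volume is in \cite{Biz,PP}.
These results contain logarithms, as they must because of the simplex.
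For unitarily invariant norms on matrices the logarithm is absent, for
the simple reason that such a norm depends only on singular values.
Tensors of order three or more have no comparable normal form, and a
bipartite state is a tensor of order four. To our knowledge, estimates
without logarithms have been available there only for particular sets.

We prove that local unitary symmetry alone removes the logarithm.
Consider any closed convex set of states on $\C^d\otimes\C^d$ that has
this symmetry and contains the separable states. Its volume radius is
bounded below by a universal multiple of its mean width, and in the
range $s\ge d^2$ either quantity determines the threshold up to a
universal factor. Below the threshold we obtain a lower bound on the
probability of membership which matches the volumetric upper bound of
\cite[Section 6]{ASY}. Thus, apart from the value of a constant, that
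bound cannot be improved for a single set in this class.

We then construct two examples which show where the principle stops. The
first is invariant under the local Clifford group. This finite group has
the same invariant subspaces as the local unitary group, and the list of
invariant subspaces is what \cite[Section 4]{ASY} extracts from the
symmetry. Nevertheless, the threshold of our example exceeds the value
predicted by its volume by a factor of order $\log d$, and the value
predicted by its mean width by a factor of order $\log^2d$. The second
example has full local unitary symmetry, but five or more parties. Its
threshold exceeds the volumetric prediction by a power of $d$. We show
that this cannot happen with at most four parties, and that for any
fixed number of parties the volumes of the sets of marginals give the
right order.

The proof starts from Pisier's idea of controlling the linear part of a
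function by the Ornstein--Uhlenbeck semigroup \cite[Chapter 2]{Pis}. We
expand invariant functions in diagrams, which are almost orthogonal in
low degree; this fact plays a central role in the work of Kunisky, Moore
and Wein \cite{KMW}. That the norm of a single random network is
governed by a minimal cut is also a familiar principle, see
\cite{Has,AMP}. What we need, and prove, is a bound for an arbitrary
linear combination of networks in terms of the $\ell_2$-norm of its
coefficients, modelled on Haagerup's inequality for free groups
\cite{Haa}. A classical fact about cuts in graphs then links this bound
to convexity.

Section \ref{sec:notation} contains the definitions, the main statements
and an outline of the argument. Sections \ref{sec:MM} and
\ref{sec:threshold} prove the $MM^*$-estimate and the bipartite theorem.
Several parties are treated in Section \ref{sec:multi}, and the Clifford
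example in Section \ref{sec:example}. Section \ref{sec:misc} collects
some remarks. The inequality for networks is proved in Appendix
\ref{app}. For background we refer to \cite{Pis} on convexity and to
\cite{Jan} on Gaussian chaos.

\section{Notation, background and the main theorems}
\label{sec:notation}

Throughout, $d\ge2$. The constants $C,c>0$, and those implicit in
$\lesssim$, $\gtrsim$ and $\simeq$, depend only on the number $k$ of
parties or on the order $q$ of the tensors. In bipartite statements they
are therefore universal. We write $|\cdot|$ for Euclidean and
Hilbert--Schmidt norms and $\|\cdot\|$ for the operator norm.

\subsection{Convex bodies}

Let $K$ be a convex body in a Euclidean space, with $0$ in its interior.
It need not be symmetric. We denote by $\|\cdot\|_K$ its gauge, by
$K^\circ$ its polar, and by $\vrad(K)$ the radius of a ball of the same
volume. The mean width is $w(K)=\E\|G\|_{K^\circ}/\E|G|$, where $G$ is a
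standard Gaussian vector. Jensen's inequality in polar coordinates and
Urysohn's inequality give
\begin{equation}\label{eq:urysohn}
 w(K^\circ)^{-1}\le\vrad(K)\le w(K).
\end{equation}
If the centroid of $K$ is $0$, then by \cite{MP} and \cite{RS}
\begin{equation}\label{eq:sym}
 \tfrac12\vrad(K)\le\vrad(K\cap-K)\le\vrad(K-K)\le4\vrad(K).
\end{equation}

\subsection{States and their properties}

Let $n=d^k$ and $m=n^2-1$. Let $V$ be the real space of self-adjoint
operators on $(\C^d)^{\otimes k}$, and $V_0$ its traceless hyperplane.
We write $\cD$ for the set of states and $\cS$ for the set of fully
separable states. For a set of states $\cK$ we put
$\cK_0=\cK-\Id/n\subset V_0$. The set $\cD_0$ lies in the unit ball, and
$\cS_0$ contains the ball of radius $c/n$ about $0$ \cite{GB}. Moreover
(see \cite{AS} and \cite[Tables 1 and 2]{ASY}),
\begin{equation}\label{eq:radii}
 w(\cD_0)\simeq\vrad(\cD)\simeq n^{-1/2},\qquad
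 w(\cS_0)\simeq\vrad(\cS)\simeq d^{1/2}/n .
\end{equation}

By a \emph{property} we shall always mean a closed convex set $\cK$ with
$\cS\subset\cK\subset\cD$. It is \emph{invariant} if it is preserved by
conjugation with $U_1\otimes\dots\otimes U_k$ for all $U_i\in U(d)$.
Under this action $V_0$ is the orthogonal sum of irreducible subspaces
$E_I$, $\emptyset\ne I\subset[k]$. Here $E_I$ is spanned by the product
operators whose factors are traceless in the positions of $I$ and equal
to $\Id$ elsewhere \cite[Appendix C]{ASY}.

The induced measure $\mu_{n,s}$ is the law of the marginal on $\C^n$ of
a uniform unit vector in $\C^n\otimes\C^s$. If $s\ge n$, its density on
$\cD$ is proportional to $(\det\rho)^{s-n}$. Also
$\E\tr\rho^2=(n+s)/(ns+1)$, see \cite{ZS}, so that
\begin{equation}\label{eq:purity}
 \E|\rho-\Id/n|^2\le1/s .
\end{equation}
We use the reduction of \cite{ASY} in the following form, which requires
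no symmetry.

\begin{proposition}\label{prop:transfer}
Let $\cK$ be a property and $s_0=w(\cK_0^\circ)^2$.
\begin{itemize}
\item[(i)] If $s\ge Cs_0$, then $\mu_{n,s}(\cK)\ge1-2e^{-cs}$.
\item[(ii)] If $d\ge C$ and $Cn\le s\le cs_0$, then
$\mu_{n,s}(\cK)\le2e^{-cs}$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $\Phi=\|\rho-\Id/n\|_{\cK_0}$, so that $\rho\in\cK$ exactly when
$\Phi\le1$. By \cite[Proposition 3.1]{ASY},
$\E\Phi\sim\sqrt{s_0/s}$ as $n,s/n\to\infty$, uniformly in $\cK$.
Since $\cK_0$ contains the ball of radius $c/n$,
\cite[Proposition 3.3 and Remark 3.5]{ASY} show for $s\ge n$ that
$\Phi$ is within $1/4$ of its median with probability at least
$1-Ce^{-cs}$, and that the median is within $C\sqrt{n/s}$ of the mean.
We have $s_0\gtrsim n$ by \eqref{eq:urysohn} and \eqref{eq:radii}, and
both statements follow for large $d$. For bounded $d$, statement (i)
follows in the same way from $\E\Phi\lesssim n/\sqrt s$, a consequence
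of \eqref{eq:purity}. Decreasing $c$ turns the prefactor $C$ into $2$.
\end{proof}

\subsection{Statement of the results}

\begin{theorem}\label{thm:main}
There are universal constants $C,c>0$ such that the following holds.
Let $\cK$ be an invariant property on $\C^d\otimes\C^d$, and put
$s_\cK=\vrad(\cK)^{-2}$. Then
\begin{equation}\label{eq:three}
 w(\cK_0)^{-2}\simeq s_\cK\simeq w(\cK_0^\circ)^2 .
\end{equation}
Moreover, with $n=d^2$ and $m=d^4-1$,
\begin{itemize}
\item[(i)] if $n\le s\le s_\cK$, then
$(cs/s_\cK)^{m/2}\le\mu_{n,s}(\cK)\le(Cs/s_\cK)^{m/2}$;
\item[(ii)] if $s\ge Cs_\cK$, then $\mu_{n,s}(\cK)\ge1-2e^{-cs}$.
\end{itemize}
\end{theorem}

The upper bound in (i) is essentially \cite[Lemma 6.1]{ASY}. The theorem
converts known estimates of volume or width into thresholds. Here are
three illustrations.

\begin{corollary}
On $\C^d\otimes\C^d$, with universal constants:
\begin{itemize}
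\item[(a)] for the states of Schmidt number at most $r$, where
$1\le r\le d$, we have $s_\cK\simeq d^3/r$;
\item[(b)] for the $r$-extendible states, $s_\cK\simeq rd^2$ once
$d\ge d_0(r)$;
\item[(c)] if $\cK$ is the convex hull of two invariant properties
$\cK'$ and $\cK''$, then $s_\cK\simeq\min(s_{\cK'},s_{\cK''})$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $\vrad(\cK)\simeq r^{1/2}d^{-3/2}$ by \cite{SWZ}. In (b),
$w(\cK_0)\sim2/(d\sqrt r)$ as $d\to\infty$ by
\cite[Theorem 2.5]{Lan}. In (c), $w(\cK_0)$ lies between the maximum and
the sum of $w(\cK'_0)$ and $w(\cK''_0)$.
\end{proof}

The next result shows that the unitary group cannot be replaced by an
arbitrary subgroup with the same invariant subspaces.

\begin{theorem}\label{thm:example}
For every sufficiently large prime $d$ there is a property $\cK$ on
$\C^d\otimes\C^d$, preserved by local Clifford unitaries, such that
\[
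 w(\cK_0)^{-2}\simeq\frac{d^{5/2}}{\log d},\qquad
 \vrad(\cK)^{-2}\simeq d^{5/2},\qquad
 w(\cK_0^\circ)^2\simeq d^{5/2}\log d .
\]
As $d\to\infty$, $\mu_{d^2,s}(\cK)$ tends to $0$ if
$d^2\le s\le cd^{5/2}\log d$, and to $1$ if $s\ge Cd^{5/2}\log d$.
\end{theorem}

The results for several parties are stated in Theorem \ref{thm:multi}.
All our positive results rest on the following geometric statement.

\begin{theorem}\label{thm:MM}
Let the group $\Gamma$ act on the Euclidean space $E$ in one of these
ways:
\begin{itemize}
\item[(U)] $\Gamma=U(d)^k$ and $E=E_{[k]}$, in which case we put $q=2k$;
\item[(O)] $\Gamma=O(d)^q$ and $E=(\R^d)^{\otimes q}$;
\item[(H)] $\Gamma=O(d)$ and $E$ is the space of symmetric traceless
tensors of order $q$, that is, of spherical harmonics of degree $q$.
\end{itemize}
For each $q\ge1$ there is a constant $C_q$, independent of $d$, such
that every $\Gamma$-invariant convex body $K\subset E$ satisfies
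\[
 w(K)\,w(K^\circ)\le C_q,\qquad\text{and hence}\qquad
 \vrad(K)\ge w(K)/C_q .
\]
\end{theorem}

In each case $E$ is irreducible and has no nonzero fixed vector, so the
centroid of $K$ is $0$. Also $\dim E\simeq d^q$.

\subsection{Outline of the argument}

The gradients of the two gauges $\|\cdot\|_{K^\circ}$ and $\|\cdot\|_K$
lie in $K$ and $K^\circ$, so their inner product is at most $1$.
Evaluate them at Gaussian vectors with correlation $z$ and take the
expectation. The result is a power series in $z$ whose linear
coefficient is essentially $w(K)w(K^\circ)$. It suffices to show that
the $j$th coefficient is at most $C^j$ times the linear one.

The Hermite coefficients of an invariant function $f$ are indexed by
$q$-regular graphs. Opening two vertices of such a graph gives a random
matrix, and the coefficient is the expected trace of this matrix against
the Hessian of $f$. If $f$ is convex, this is at most the expected
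operator norm of the matrix times the supremum of $\Delta f$. The norm
is small enough when the two vertices cannot be separated by fewer than
$q$ edges, and every loopless $q$-regular graph has such a pair.
Finally, there are superexponentially many graphs on $j$ vertices when
$q\ge3$, so we must estimate all of them at once. This is the purpose
of Proposition \ref{prop:haagerup}.

\section{Proof of the dimension-free $MM^*$-estimate}\label{sec:MM}

\subsection{Diagrams}

We treat the three cases together. Let $W=(\C^d)^{\otimes q}$, with
coordinates indexed by maps $i:[q]\to[d]$. Given an involution $\iota$
of $[q]$, put
\[
 V=\{x\in W: x_{i\circ\iota}=\overline{x_i}\ \text{for all }i\},\qquad
 B(x,y)=\sum_i x_i\,y_{i\circ\iota}.
\]
Then $V$ is a real Euclidean space of dimension $d^q$, its
complexification is $W$, and $B$ is the bilinear extension of its inner
product. We also write $B$ for the induced form on tensor powers. In
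case (U), $\iota$ exchanges the row index and the column index of each
party, and $V$ is the space of self-adjoint operators as before. In the
other cases $\iota$ is the identity and $V=(\R^d)^{\otimes q}$. In all
cases $\Gamma$ acts on $V$, and $E\subset V$.

A \emph{diagram} $F$ on a finite set $X$ of vertices is a perfect
matching of the set $X\times[q]$ of \emph{slots}. We view it as a
$q$-regular multigraph; a \emph{loop} is an edge joining two slots of
one vertex. Isomorphisms are bijections of vertices that preserve the
edges together with their slot numbers, and $\aut F$ is the number of
automorphisms. Let $t_F\in W^{\otimes X}$ be the unit vector obtained by
placing a Kronecker delta, multiplied by $d^{-1/2}$, on every edge.

By the first fundamental theorem of invariant theory
\cite[Section 5.3]{GW}, the $\Gamma$-invariant tensors of $W^{\otimes j}$
are spanned by the $t_F$ with $F$ in a certain family $\cF_j$ of
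diagrams on $[j]$. In case (U), each edge joins a row slot and a column
slot of the same party. In case (O), each edge joins two slots with the
same number. In case (H), all diagrams occur. A loop corresponds to a
partial trace which vanishes on $E$, so
\begin{equation}\label{eq:loops}
 t_F\perp E^{\otimes j}\quad\text{whenever $F\in\cF_j$ has a loop.}
\end{equation}
The following near-orthogonality is well known; compare \cite{KMW}.

\begin{lemma}\label{lem:gram}
Let $\cF$ be a family of diagrams on $[j]$, where $qj\le\sqrt d$. If
$T=\sum_{F\in\cF}a_Ft_F$, then
\[
 |T|^2\le2\sum_{F\in\cF}|a_F|^2\qquad\text{and}\qquad
 |T|^2\le2\sum_{F\in\cF}|\langle T,t_F\rangle|^2 .
\]
\end{lemma}

\begin{proof}
Put $l=qj/2$. If the union of the matchings $F,F'$ has $b$ cycles, then
$\langle t_F,t_{F'}\rangle=d^{b-l}$. The sum of $d^b$ over all $F'$ is
$d(d+2)\cdots(d+2l-2)$. Thus the Gram matrix has nonnegative entries,
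unit diagonal, and row sums at most $e^{l^2/d}<3/2$. Its spectrum lies
in $[1/2,3/2]$, which gives both inequalities.
\end{proof}

\subsection{Wick products and networks}

In this section and in Appendix \ref{app}, $G$ is a standard Gaussian
vector in $V$. For $f\in L_2$, let $f_j$ be its projection on the $j$th
Wiener chaos. For $T\in W^{\otimes j}$, let $\cI(T)$ be the projection
of $B(T,G^{\otimes j})$ on that chaos. We recall some standard facts
\cite[Chapters 3 and 4]{Jan}. First,
\begin{equation}\label{eq:iso}
 \E|\cI(T)|^2=\frac1{j!}\Big|\sum_{\sigma}\sigma T\Big|^2,\qquad
 \E\big[f(G)\,\cI(T)\big]=B\big(\E\nabla^jf(G),T\big).
\end{equation}
Here $\sigma$ runs over the permutations of the $j$ factors, and $f$ is
smooth with derivatives of polynomial growth. In particular
$\|f_j\|_{L_2}^2=|\E\nabla^jf|^2/j!$. Second, $\cI(T)\cI(T')$ is the
sum, over all partial bijections between the factors of $T$ and those of
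$T'$, of $\cI$ applied to the corresponding $B$-contraction of
$T\otimes T'$. Third, let $G=(G'+G'')/\sqrt2$ with $G',G''$ independent
standard Gaussian vectors. If $T$ and $T'$ have $l$ factors in total,
then
\begin{equation}\label{eq:decouple}
 \cI(T\otimes T')(G)=2^{l/2}\,
 \E\big[\cI(T)(G')\,\cI(T')(G'')\bigm|G\big],
\end{equation}
as one checks on the generating functions
$\exp(\langle x,G\rangle-|x|^2/2)$.

For a diagram $R$ put $\phi_R=\cI(t_R)$, with $\phi_\emptyset=1$. If $R$
runs over pairwise non-isomorphic diagrams with at most $\sqrt d/q$
vertices, then \eqref{eq:iso} and Lemma \ref{lem:gram} give
\begin{equation}\label{eq:scalars}
 \E\Big|\sum_Ra_R\phi_R\Big|^2\le2\sum_R|a_R|^2\aut R .
\end{equation}

Now let $D$ be a diagram with an ordered pair $(u,v)$ of distinct
vertices, the \emph{terminals}. Apply $\cI$ to all factors of $t_D$
except those at $u$ and $v$. The result is a random element $M_D$ of
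$W\otimes W$, which we regard as a matrix in an orthonormal basis of
$V$. Let $\lambda(D)\le q$ be the least number of edges whose removal
disconnects $u$ from $v$. A \emph{connected network} is a connected
diagram with terminals, taken up to isomorphisms that preserve each
terminal.

\begin{proposition}\label{prop:haagerup}
Let $d\ge C$ and $2\le j\le\log d$. For all complex numbers $a_D$,
indexed by the connected networks with at most $j$ vertices,
\[
 \E\Big\|\sum_Da_DM_D\Big\|\le
 j^{C}\Big(\sum_Dd^{-\lambda(D)}|a_D|^2\Big)^{1/2}.
\]
\end{proposition}

This is proved in Appendix \ref{app}. We shall apply it with the
terminals given by the next lemma. Such pairs are known as pendant
pairs, and their existence is usually credited to Mader.

\begin{lemma}\label{lem:pendant}
Every nonempty connected loopless diagram has two vertices that cannot
be disconnected by removing fewer than $q$ edges.
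\end{lemma}

\begin{proof}
There are at least two vertices. By the theorem of Gomory and Hu
\cite{GH}, there is a tree on the vertex set such that deleting any tree
edge $uv$ splits the vertices into the two sides of a minimum $u$--$v$
cut of the diagram. Let $v$ be a leaf and $u$ its neighbour in the tree.
That cut then consists of the $q$ edges at $v$.
\end{proof}

\subsection{Chaos components of invariant convex functions}

\begin{proposition}\label{prop:chaos}
Let $f:V\to\R$ be smooth, convex and $\Gamma$-invariant, with bounded
derivatives of each positive order. Suppose that $f=f\circ P_E$ and that
$\Delta f\le L$ everywhere. Then
\[
 \|f_j\|_{L_2}\le C^j\,d^{-q/2}L\qquad\text{for all }j\ge2 .
\]
\end{proposition}

\begin{proof}
The Hessian is positive semidefinite, so $|\nabla^2f|\le\Delta f\le L$
and
\[
 j(j-1)\|f_j\|_{L_2}^2\le\E|\nabla^2f(G)|^2\le L^2 .
\]
This is enough if $d$ is bounded or if $j>\log d$. We therefore assume
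that $d$ is large and $j\le\log d$.

The tensor $T=\E\nabla^jf(G)$ is symmetric and invariant, and lies in
$E^{\otimes j}$. The number $b_F=B(T,t_F)$ depends only on the
isomorphism class of $F$, and $|b_F|=|\langle T,t_F\rangle|$. A class
contains $j!/\aut F$ diagrams on $[j]$. By Lemma \ref{lem:gram} and
\eqref{eq:loops},
\begin{equation}\label{eq:Sigma}
 \|f_j\|_{L_2}^2=\frac{|T|^2}{j!}\le2\Sigma,\qquad
 \Sigma:=\sum_F\frac{|b_F|^2}{\aut F}.
\end{equation}
Here and below, $F$ runs over representatives of the classes of loopless
diagrams with $j$ vertices.

For each $F$, choose a component, and in it two terminals as in Lemma
\ref{lem:pendant}. This gives a connected network $D_F$ with
$\lambda(D_F)=q$. Let $R_F$ be the union of the other components. The
network $D_F$ and the class of $R_F$ determine $F$, and
$\aut R_F\le\aut F$. Let $M_F$ be the matrix of the whole diagram $F$
with these terminals. The second formula in \eqref{eq:iso}, applied to
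the entries of $\nabla^2f$, gives $b_F=\E\tr(\nabla^2f(G)M_F)$. Put
\[
 a_F=\overline{b_F}/\aut F,\qquad M=\sum_Fa_FM_F .
\]
Using convexity again, we get
\begin{equation}\label{eq:convexity}
 \Sigma=\E\tr\big(\nabla^2f(G)M\big)\le L\,\E\|M\| .
\end{equation}

By \eqref{eq:decouple} and Jensen's inequality,
\[
 \E\|M\|\le2^{j/2}\,\E\Big\|\sum_D
 \Big(\sum_{F:\,D_F=D}a_F\phi_{R_F}(G')\Big)M_D(G'')\Big\| .
\]
Apply Proposition \ref{prop:haagerup} conditionally on $G'$, then the
Cauchy--Schwarz inequality, and then \eqref{eq:scalars} for each $D$.
This yields
\[
 \E\|M\|\le2^{j/2}j^Cd^{-q/2}
 \Big(2\sum_F|a_F|^2\aut R_F\Big)^{1/2}
 \le C^jd^{-q/2}\,\Sigma^{1/2}.
\]
By \eqref{eq:convexity}, $\Sigma^{1/2}\le C^jd^{-q/2}L$, and
\eqref{eq:Sigma} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MM}]
Let $h(x)=\max_{y\in K}\langle x,y\rangle$ for $x\in V$, and let
$\alpha=\E h(G)$. Put $f(x)=\E h(x+G')$, where $G'$ is an independent
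copy of $G$. Since $\nabla h\in K$ almost everywhere, $\nabla f\in K$
everywhere. Gaussian integration by parts gives
\[
 \Delta f(x)=\E\langle\nabla h(x+G'),G'\rangle\le\E h(G')=\alpha .
\]
Hence Proposition \ref{prop:chaos} applies to $f$ with $L=\alpha$. By
the symmetry between $G$ and $G'$ and the homogeneity of $h$,
\[
 \E\Delta f(G)=\tfrac12\E\langle\nabla h(G+G'),G+G'\rangle
 =\alpha/\sqrt2 .
\]
Irreducibility now implies
\[
 \E\nabla f(G)=0,\qquad
 \E\nabla^2f(G)=\frac{\alpha}{\sqrt2\,\dim E}\,P_E .
\]
Define $g$ and $\beta$ from $K^\circ$ as $f$ and $\alpha$ were defined
from $K$. For $0<z<1$ let $G_z=zG+\sqrt{1-z^2}\,G'$. Since
$\nabla f\in K$ and $\nabla g\in K^\circ$,
\[
 1\ge\E\langle\nabla f(G),\nabla g(G_z)\rangle
 =\sum_{j\ge1}jz^{j-1}\E[f_jg_j].
\]
The term $j=1$ vanishes. The term $j=2$ equals $z\alpha\beta/(2\dim E)$,
and $\dim E\le d^q$. Proposition \ref{prop:chaos} bounds the other
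terms, so
\[
 1\ge\frac{\alpha\beta}{d^q}
 \Big(\frac z2-\sum_{j\ge3}jz^{j-1}C^{2j}\Big).
\]
For a small $z$ depending only on $q$, the bracket is at least $z/4$.
Thus $\alpha\beta\lesssim d^q\simeq\dim E$, which is the first
assertion. The second follows from \eqref{eq:urysohn}.
\end{proof}

\section{Proof that the volume determines the bipartite threshold}
\label{sec:threshold}

The two lemmas of this section hold for any fixed $k\ge1$. Here and in
Section \ref{sec:multi}, $G$ is a standard Gaussian vector in $V_0$, and
$E=E_{[k]}$.

\begin{lemma}\label{lem:top}
Let $\cK$ be an invariant property and $K=\cK_0$. Then
$\vrad(K\cap-K\cap E)\simeq\vrad(K)$, and
\[
 \E\|P_EG\|_K\lesssim n/\vrad(K),\qquad
 \E\|P_EG\|_{K^\circ}\lesssim n\vrad(K).
\]
\end{lemma}

\begin{proof}
Let $L$ be either $K\cap-K$ or $K-K$. The centroid of $K$ is a fixed
vector, hence $0$, so $\vrad(L)\simeq\vrad(K)$ by \eqref{eq:sym}. Let
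$A_i$ be the operator that averages over the unitaries of the $i$th
party. Then $P_E=\prod_i(1-A_i)$. Since $L$ is invariant and symmetric,
$P_EL\subset2^k(L\cap E)$. With $E^\perp$ the complement of $E$ in
$V_0$, it follows that
\[
 \tfrac12\big((L\cap E)+(L\cap E^\perp)\big)\subset L\subset
 (2^k+1)\big((L\cap E)+(L\cap E^\perp)\big).
\]
The same inclusions hold for the Euclidean ball. Therefore
\[
 \vrad(L)\simeq\vrad(L\cap E)^{1-\theta}\vrad(L\cap E^\perp)^\theta,
 \qquad\theta=\frac{\dim E^\perp}m\le\frac k{d^2},
\]
where the last factor is absent if $k=1$. Both radii on the right lie in
$[c/n,2]$, and $n^\theta\lesssim1$. Hence
$\vrad(L\cap E)\simeq\vrad(K)$. Theorem \ref{thm:MM} and
\eqref{eq:urysohn}, applied inside $E$, give
\[
 w(L\cap E)\simeq\vrad(K)\simeq w\big((L\cap E)^\circ\big)^{-1}.
\]
The two bounds follow from $K\supset K\cap-K\cap E$ and
$P_EK\subset2^k((K-K)\cap E)$, respectively.
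\end{proof}

The first part of the next lemma is the estimate of
\cite[Lemma 6.1]{ASY}. We include a short proof that also gives a bound
in the other direction.

\begin{lemma}\label{lem:density}
For every convex body $\cK\subset\cD$ and all $s'\ge s\ge n$,
\[
 \mu_{n,s}(\cK)\le\big(Cs\vrad(\cK)^2\big)^{m/2},\qquad
 \mu_{n,s}(\cK)\ge(cs/s')^{m/2}\mu_{n,s'}(\cK).
\]
\end{lemma}

\begin{proof}
Write the density of $\mu_{n,s}$ as $\det(n\rho)^{s-n}/Z_s$. Since
$\det(n\rho)\le1$, we have $\mu_{n,s}(\cK)\le\vol(\cK)/Z_s$ and
$Z_s\mu_{n,s}(\cK)\ge Z_{s'}\mu_{n,s'}(\cK)$. It remains to show that
$(Z_s/v_m)^{1/m}\simeq s^{-1/2}$, where $v_m$ is the volume of the unit
ball.

By \eqref{eq:purity}, the ball of radius $\sqrt{2/s}$ about $\Id/n$ has
probability at least $1/2$. Hence $Z_s\le2(2/s)^{m/2}v_m$. For the lower
bound, consider the states with $\|n\rho-\Id\|\le\frac12\sqrt{n/s}$.
They satisfy
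\[
 \log\det(n\rho)\ge-|n\rho-\Id|^2\ge-n^2/(4s),
\]
so $\det(n\rho)^{s-n}\ge e^{-n^2/4}$. By \eqref{eq:urysohn} and
$\E\|G\|\lesssim\sqrt n$, they form a set of volume radius
$\gtrsim s^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $K=\cK_0$. The projection of $G$ on $E_{\{1\}}$ is
$x=H\otimes\Id/\sqrt d$, where $H$ is a standard Gaussian traceless
self-adjoint $d\times d$ matrix. Thus $\E\|H\|\lesssim\sqrt d$. The
operator $\Id/n+tx$ is a product state when
$0\le t\le d^{-3/2}\|H\|^{-1}$. Using $\cS_0\subset K\subset\cD_0$, we
obtain
\[
 \E\|x\|_K\le d^{3/2}\E\|H\|\lesssim n,\qquad
 \E\|x\|_{K^\circ}\le\E\|x\|\lesssim1 .
\]
The same holds for $E_{\{2\}}$. Since $c/n\le\vrad(K)\le1$, Lemma
\ref{lem:top} and the triangle inequality give
$w(K^\circ)\lesssim1/\vrad(K)$ and $w(K)\lesssim\vrad(K)$. Together with
\eqref{eq:urysohn} this proves \eqref{eq:three}.

Assertion (ii) is now Proposition \ref{prop:transfer}(i). Assertion (i)
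follows from Lemma \ref{lem:density} with $s'=\lceil Cs_\cK\rceil$,
where $C$ is so large that $\mu_{n,s'}(\cK)\ge1/2$ by (ii).
\end{proof}

\section{Extension to several parties}\label{sec:multi}

Let $\cK$ be an invariant property on $(\C^d)^{\otimes k}$. For
$\emptyset\ne I\subset[k]$, let $\cK_I$ be the set of marginals on $I$
of the states in $\cK$. It is an invariant property on
$(\C^d)^{\otimes I}$. Define
\[
 s^*_\cK=\max_{\emptyset\ne I\subset[k]}d^{|I|-k}\vrad(\cK_I)^{-2}.
\]

\begin{theorem}\label{thm:multi}
Fix $k\ge2$. The following hold for every invariant property $\cK$ on
$(\C^d)^{\otimes k}$, with constants depending only on $k$.
\begin{itemize}
\item[(i)] If $n\le s\le cs^*_\cK$, then $\mu_{n,s}(\cK)\le e^{-d^2}$.
\item[(ii)] If $s\ge Cs^*_\cK$, then $\mu_{n,s}(\cK)\ge1-2e^{-cs}$.
\item[(iii)] If $k\le4$, then $s^*_\cK\simeq\vrad(\cK)^{-2}$.
\end{itemize}
On the other hand, for every $k\ge5$ and every $d$ there is an invariant
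property with $\vrad(\cK)^{-2}\simeq d^k$ and $s^*_\cK\simeq d^{2k-4}$.
\end{theorem}

\begin{proof}
Write $l=|I|$. The marginal on $I$ of a state with law $\mu_{n,s}$ has
law $\mu_{d^l,\,sd^{k-l}}$. If $I$ attains the maximum, Lemma
\ref{lem:density} applied to $\cK_I$ gives
$\mu_{n,s}(\cK)\le(Cs/s^*_\cK)^{(d^{2l}-1)/2}$. This proves (i).

Averaging over the unitaries of the parties outside $I$ shows that
$\sigma\in\cK_I$ if and only if $\sigma\otimes\Id/d^{k-l}\in\cK$. The
projection of $G$ on $E_I$ is $G_I\otimes\Id/d^{(k-l)/2}$, where $G_I$
is a standard Gaussian vector in the space $E$ of the $l$-party system.
By Lemma \ref{lem:top},
\[
 \E\|P_{E_I}G\|_{\cK_0}=d^{(k-l)/2}\,\E\|G_I\|_{(\cK_I)_0}
 \lesssim\frac{d^{(k+l)/2}}{\vrad(\cK_I)}\le n\sqrt{s^*_\cK}.
\]
Summing over $I$ gives $w(\cK_0^\circ)^2\lesssim s^*_\cK$, and
Proposition \ref{prop:transfer} gives (ii).

Since $\cK_I$ contains the separable states, \eqref{eq:radii} shows that
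\begin{equation}\label{eq:proper}
 d^{l-k}\vrad(\cK_I)^{-2}\lesssim d^{3l-k-1}\le d^{2k-4}
 \qquad\text{if }l\le k-1 .
\end{equation}
Also $\vrad(\cK)^{-2}\ge\vrad(\cD)^{-2}\simeq d^k$. As $2k-4\le k$ for
$k\le4$, this proves (iii).

For the example, let $\cK$ consist of the states whose marginal on
$I=[k-1]$ is fully separable. Then $\cK_I$ is the set of separable
states of $k-1$ parties, and the order $d^{2k-4}$ in \eqref{eq:proper}
is attained. Elements of $E$ have zero partial traces, so
$\cK_0\cap E=\cD_0\cap E$. The first assertion of Lemma \ref{lem:top},
applied to $\cK$ and to $\cD$, gives
$\vrad(\cK)\simeq\vrad(\cD)\simeq d^{-k/2}$.
\end{proof}

\section{Clifford symmetry: an example with a logarithmic gap}
\label{sec:example}

Let $d$ be an odd prime, $k=2$, and $N=n^2=d^4$. We use the phase-point
operators $A_x$, $x\in\mathbf F_d^2$, of the discrete Wigner function
\cite{Gro}. They are self-adjoint, with $\tr A_x=1$ and
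$\tr A_xA_y=d\,\delta_{xy}$. The Clifford group permutes them through
the affine symplectic group of $\mathbf F_d^2$. This action is doubly
transitive, so the representation on traceless matrices is absolutely
irreducible. Consequently the local Clifford group has the same
invariant subspaces in $V_0$ as $U(d)^2$.

The operators $A_x\otimes A_y/d$ form an orthonormal basis
$e_1,\dots,e_N$ of $V$, which we use to identify $V$ with $\R^N$. Then
$V_0$ is the hyperplane of vectors with sum zero. Let $P$ be the
orthogonal projection on it. Put $\e=d^{-13/4}$ and
\[
 Q=\{x\in V_0: x_i\ge-\e\text{ for all }i\},\qquad
 K=(\cS_0+Q)\cap\cD_0,\qquad\cK=K+\Id/n .
\]
Thus a state belongs to $\cK$ when its Wigner function dominates that of
some separable state up to a prescribed error. Clearly $\cK$ is a
property and is preserved by local Clifford unitaries.

\begin{proof}[Proof of Theorem \ref{thm:example}]
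Let $G=(g_i)$ be a standard Gaussian vector in $V$. We use a standard
comparison. If $\xi$ has independent centered coordinates bounded by
$b$, and $\Psi$ is convex and positively homogeneous, then
$\E\Psi(\xi)\le b\sqrt{\pi/2}\,\E\Psi(G)$. To see this, compare each
coordinate first with $b$ times a random sign, and then with a Gaussian
variable, by Jensen's inequality. In particular, by \eqref{eq:radii},
\begin{equation}\label{eq:compare}
 \E\|P\xi\|\lesssim bd,\qquad
 \E\max_{x\in\cS_0}\langle-\xi,x\rangle\lesssim b\sqrt d .
\end{equation}
Note that $\e n=d^{-5/4}$ and $\e N=d^{3/4}$, and that $x\in\cD_0$
whenever $x\in V_0$ and $\|x\|\le d^{-2}$.

\emph{Volume.} Let $\xi$ be uniform in $[-\frac12,\frac12]^N$. Then
$\e P\xi$ always lies in $Q$. By \eqref{eq:compare}, it lies in $\cD_0$
with probability at least $1/2$. The fibres of $P$ in the cube have
length at most $\sqrt N$, so $\vol(K)\ge\e^m/(2\sqrt N)$.

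Conversely, by Sudakov's inequality and \eqref{eq:radii}, $\cS_0$ is
covered by $\exp(Cd/(\e n)^2)\le e^{Cm}$ balls of radius $\e n$. The sum
of $Q$ and the centered ball of that radius lies in
$\{x\in V_0:\sum|x_i|\le3\e N\}$. Dropping one coordinate shows that
this set has volume at most $\sqrt N(6\e N)^m/m!\le(C\e)^m$. Hence
$\vol(K)^{1/m}\simeq\e$, that is, $\vrad(K)\simeq\e n$.

\emph{Upper bounds for the widths.} The simplex $Q$ has vertices
$\e NPe_i$. Therefore
\[
 w(K)\le w(\cS_0)+w(Q)\lesssim\e n\sqrt{\log d}.
\]
Since $K\supset Q\cap\cD_0$, we also have
\[
 \E\|PG\|_K\le\E\|PG\|_Q+\E\|PG\|_{\cD_0}
 \lesssim\e^{-1}\sqrt{\log d}+d^3\lesssim\e^{-1}\sqrt{\log d}.
\]

\emph{Lower bounds for the widths.} Let $p=d^{-1/8}$, and define $\tau$
by $\P(g_1>\tau)=p$. For large $d$ we have $\tau\simeq\sqrt{\log d}$.
Put
\[
 J=\{i:g_i>\tau\},\qquad\xi_i=p^{-1}\mathbf 1_{\{i\in J\}}-1 .
\]
In probability, $|J|/(pN)\to1$ and $N^{-1}\sum g_i\to0$. Apply
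\eqref{eq:compare} with $b=1/p$, and note that $\e d/p=o(d^{-2})$ and
$\sqrt d/p=o(\e N)$. With probability tending to $1$, we then have
\[
 |J|\le2pN,\qquad\langle G,P\xi\rangle\ge\frac{\tau N}2,\qquad
 \e\|P\xi\|\le d^{-2},\qquad
 \max_{x\in\cS_0}\langle-\xi,x\rangle\le\e N .
\]
On this event the coordinates of $P\xi$ are at least $-2$. Hence
$\frac\e2P\xi\in Q\cap\cD_0\subset K$, and
\[
 \|PG\|_{K^\circ}\ge\e\tau N/4 .
\]
Furthermore, every $x\in Q$ satisfies
$\langle-\xi,x\rangle=-p^{-1}\sum_{i\in J}x_i\le2\e N$. Hence
$-P\xi/(3\e N)\in K^\circ$, and
\[
 \|{-PG}\|_K\ge\tau/(6\e).
\]
Taking expectations and using the upper bounds, we conclude that
\[
 w(K)\simeq\e n\sqrt{\log d},\qquad
 w(K^\circ)\simeq\sqrt{\log d}/(\e n).
\]

These are the three stated estimates. The assertion about $\mu_{d^2,s}$
follows from Lemma \ref{lem:density} when $s\le cd^{5/2}$, and from
Proposition \ref{prop:transfer} in the remaining ranges.
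\end{proof}

\section{Further remarks and open ends}\label{sec:misc}

\subsection{The constants}

The comparison \eqref{eq:three} cannot be upgraded to an asymptotic
equality for all invariant properties. Indeed,
$w(\cD_0)\sim2/\sqrt n$ and $\cD_0^\circ=-n\cD_0$, so
$w(\cD_0)w(\cD_0^\circ)\to4$. We do not know the best constant in
Theorem \ref{thm:MM}. Our proof gives no useful bound when $d$ is fixed
and the number of parties grows.

\subsection{Small balls for tensor norms}

Let $K\subset E$ be as in Theorem \ref{thm:MM}, and let $G$ be a
standard Gaussian vector in $E$. Bounding the Gaussian density by its
maximum and using $\vrad(K)w(K^\circ)\le C_q$, we get
\[
 \P\big(\|G\|_K\le t\,\E\|G\|_K\big)\le(Ct)^{\dim E}\qquad(t>0).
\]
Thus all these gauges have small-ball probabilities with the largest
possible exponent.

\appendix

\section{A Haagerup inequality for Gaussian networks}\label{app}

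We prove Proposition \ref{prop:haagerup}. We first enlarge the class of
connected networks so that their matrices span an algebra. We then show
that a weighted $\ell_2$-norm of the coefficients is submultiplicative
up to a polynomial factor. Repeated squaring gives the operator norm.

In a diagram with terminals, call a component \emph{closed} if it
contains no terminal. A \emph{network} is a diagram with terminals,
together with an ordered list of \emph{roots}, one in each closed
component. Networks are taken up to isomorphisms that preserve all this
data. An automorphism that fixes a vertex fixes its neighbours, because
it preserves slot numbers. Hence networks have no nontrivial
automorphisms. We fix once and for all a numbering of the vertices of
each network. The matrix $M_D$ does not depend on the roots.

For $j\ge2$, let $\cN_j$ be the set of networks with at most $j$
vertices. Let $r(D)$ be the number of closed components of $D$. For
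$a\in\ell_2(\cN_j)$ put
\[
 M(a)=\sum_D\frac{a(D)}{\omega(D)}M_D,\qquad
 \omega(D)=d^{\,r(D)/4-\lambda(D)/2}.
\]

\begin{lemma}\label{lem:HS}
If $qj\le\sqrt d$ and $a\in\ell_2(\cN_j)$, then
$\E|M(a)|^2\le2d^q|a|^2$.
\end{lemma}

\begin{proof}
Different chaoses are orthogonal, so we may assume that all networks in
the support of $a$ have exactly $l$ non-terminal vertices. By
\eqref{eq:iso},
\[
 \E|M(a)|^2=\frac1{l!}
 \Big|\sum_{D,\sigma}\frac{a(D)}{\omega(D)}\,t_{\sigma D}\Big|^2,
\]
where $\sigma$ runs over the labellings of these vertices by $[l]$.
Since there are no automorphisms, distinct pairs $(D,\sigma)$ give
distinct labelled diagrams with root lists. A labelled diagram with $r$
closed components has at most $j^r\le d^{r/2}$ root lists. By Lemma
\ref{lem:gram} and the Cauchy--Schwarz inequality,
\[
 \E|M(a)|^2\le\frac2{l!}\sum_{D,\sigma}
 d^{r(D)/2}\frac{|a(D)|^2}{\omega(D)^2}
 =2\sum_Dd^{\lambda(D)}|a(D)|^2\le2d^q|a|^2 .\qedhere
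\]
\end{proof}

\subsection{Gluing two networks}

Let $D$ and $D'$ have terminals $(u,v)$ and $(u',v')$. A \emph{gluing}
is a triple $(D,D',\pi)$, where $\pi:Y\to Y'$ is a bijection between a
set of vertices of $D$ and a set of vertices of $D'$, such that
\[
 v\in Y,\qquad\pi(v)=u',\qquad u\notin Y,\qquad v'\notin Y'.
\]
Let $X$ and $Z$ be the sets of the remaining vertices of $D$ and of
$D'$. For $y\in Y$ and $i\in[q]$, identify the slot $(y,i)$ with
$(\pi y,\iota i)$. The edges of the two networks then link up into paths
and cycles, along which edges of $D$ and of $D'$ alternate. The paths
end at slots of $X\cup Z$. Discard the cycles and replace each path by a
single edge. This gives a diagram $D''$ on $X\cup Z$ with terminals
$(u,v')$. Define the \emph{defect} of the gluing by
\[
 \delta=\sum_{\text{paths}}(\text{length}-1)
 +\sum_{\text{cycles}}(\text{length}-2).
\]
Each edge carries a factor $d^{-1/2}$, and summing over the index of a
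cycle gives a factor $d$. The product rule for $\cI$ therefore reads
\begin{equation}\label{eq:product}
 M_DM_{D'}=\sum_\pi d^{-\delta/2}M_{D''} .
\end{equation}

Call a closed component of $D$ or $D'$ \emph{lost} if it meets
$Y\cup Y'$, and \emph{idle} otherwise. Idle components are closed
components of $D''$. The other closed components of $D''$ are called
\emph{new}. Each new component has an edge that comes from a path of
length at least $2$, since otherwise it would be idle. Root it at an
endpoint of such an edge. List first the roots of the idle components of
$D$, then those of $D'$, both in their original order, and then the new
roots in any order. We fix these choices for each gluing, so that $D''$
is a network.

Let $r_-$ and $r_+$ be the numbers of lost and of new components. Then
\[
 r(D'')=r(D)+r(D')-r_-+r_+,\qquad r_+\le\delta .
\]
The \emph{cost} of the gluing is $t=\delta+r_-$.

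\begin{lemma}\label{lem:weights}
A gluing of cost $t$ satisfies
\[
 \frac{d^{-\delta/2}\,\omega(D'')}{\omega(D)\,\omega(D')}
 \le\min\big(1,d^{\,q-t/4}\big).
\]
\end{lemma}

\begin{proof}
Write $\lambda,\lambda',\lambda''$ for the three cut numbers. The
logarithm to base $d$ of the left side is
\[
 \tfrac12(\lambda+\lambda'-\lambda''-\delta)+\tfrac14(r_+-r_-).
\]
Since $\lambda,\lambda'\le q$ and $r_+\le\delta$, this is at most
$q-t/4$. To see that it is at most $0$, we prove
\begin{equation}\label{eq:cut}
 \lambda+\lambda'\le\lambda''+\delta-r_+ .
\end{equation}
Split the vertices of the non-closed components of $D''$ into sets
$S\ni u$ and $S'\ni v'$ joined by exactly $\lambda''$ edges. Mark the
edges of $D$ that leave $S\cap X$ and the edges of $D'$ that leave
$S'\cap Z$. At least $\lambda+\lambda'$ edges are marked. Each marked
edge is the first or the last edge of a path.

We claim that a path of length $l$ has at most $l-1$ marked edges,
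unless it joins $S$ to $S'$. This is clear for $l\ge3$. A path of length
$2$ runs from $X$ to $Z$, and if both edges are marked, it joins
$S\cap X$ to $S'\cap Z$. A path of length $1$ lies within $X$ or within
$Z$, and is marked only if it joins $S$ to $S'$. This proves the claim.
Finally, the paths that belong to new components have no marked edges,
and they contribute at least $r_+$ to $\delta$. Summing over the other
paths gives \eqref{eq:cut}.
\end{proof}

\subsection{Summing over gluings}

\begin{lemma}\label{lem:count}
Let $a,a'\in\ell_2(\cN_j)$ and $a''\in\ell_2(\cN_{2j})$ be nonnegative.
For every $t\ge0$,
\[
 \sum_{\text{gluings of cost }t}a(D)\,a'(D')\,a''(D'')
 \le j^{C(t+1)}\,|a|\,|a'|\,|a''| .
\]
\end{lemma}

\begin{proof}
Call an edge of $D$ or $D'$ \emph{regular} if it forms a path of length
$1$ or lies on a cycle of length $2$. There are at most $2\delta$
irregular edges. Each regular edge lies within one of the sets
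$X,Y,Y',Z$. The identification of slots maps the regular edges in $Y$
bijectively onto those in $Y'$.

Call a vertex \emph{special} if it is a terminal, an endpoint of an
irregular edge, the root of a lost component, or the partner under $\pi$
of one of these. There are at most $8t+4$ special vertices. The
\emph{name} of a special vertex records whether it belongs to $D$ or to
$D'$, and its number there. Idle components have no special vertices. We
shall use the following observation.
\begin{itemize}
\item[$(*)$] After the irregular edges are deleted from $D$ and $D'$,
each component lies within one of $X,Y,Y',Z$, and either is idle or
contains a special vertex.
\end{itemize}
Indeed, a component with no endpoint of a deleted edge is a whole
component of $D$ or $D'$. If it is not idle, it contains a terminal or
the root of a lost component.

The \emph{pattern} of a gluing consists of the following data:
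\begin{itemize}
\item the names of the special vertices, with the four terminals
indicated;
\item for each special vertex, which of $X,Y,Y',Z$ contains it, and the
name of its partner (in $Y\cup Y'$) or its number in $D''$ (in
$X\cup Z$);
\item the irregular edges, as pairs of slots of named vertices;
\item for each of the three root lists, its length and the positions and
names of its special entries.
\end{itemize}
This is a bounded number of entries per special vertex, each with at
most $Cj$ possible values. So there are at most $j^{C(t+1)}$ patterns of
cost $t$. It suffices to bound the sum over the gluings with one fixed
pattern by $|a||a'||a''|$.

To such a gluing we attach three objects. Let $\sX$ be the isomorphism
class of the set $X$ equipped with its regular edges, the names of its
special vertices, and the ordered list of the roots of its idle
components. Define $\sZ$ in the same way from $Z$. Let $\sY$ be the
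isomorphism class of $Y$ with its regular edges and names. The
corresponding structure on $Y'$ is obtained from $\sY$ by applying
$\iota$ to the slots and replacing names by those of the partners. We
claim that, for the fixed pattern, in each of the correspondences
\begin{equation}\label{eq:pairs}
 D\leftrightarrow(\sX,\sY),\qquad D'\leftrightarrow(\sY,\sZ),\qquad
 D''\leftrightarrow(\sZ,\sX)
\end{equation}
either side determines the other.

Given $D$, locate its special vertices by their numbers and delete the
irregular edges. By $(*)$, each resulting component either has a special
vertex, and then the pattern assigns it to $X$ or $Y$, or is idle and
belongs to $X$. This recovers $\sX$ and $\sY$. Conversely, the pattern
tells us how to add the irregular edges, the terminals and the missing
roots to $\sX$ and $\sY$. The same reasoning applies to $D'$.

The edges of $D''$ that come from paths of length at least $2$ join
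special vertices, and can be read from the pattern. Given $D''$, locate
the special vertices and delete these edges. The pattern assigns each
component with a special vertex to $X$ or $Z$. The other components are
idle, and their positions in the root list show whether they come from
$D$ or from $D'$. This recovers $\sX$ and $\sZ$. Conversely, $D''$ is
obtained from $\sX$ and $\sZ$ by adding the edges, terminals and new
roots given by the pattern. This proves the claim.

Moreover, $D$, $D'$ and the pattern determine $\pi$. Indeed, $\pi$ is
known on special vertices, it propagates along regular edges, and by
$(*)$ every component in $Y$ has a special vertex. So the gluing is
determined by $(\sX,\sY,\sZ)$.

Use \eqref{eq:pairs} to define matrices by
\[
 A(\sX,\sY)=a(D),\qquad A'(\sY,\sZ)=a'(D'),\qquad
 A''(\sZ,\sX)=a''(D''),
\]
with zero entries for the pairs that do not occur. Their
Hilbert--Schmidt norms are at most $|a|$, $|a'|$ and $|a''|$. The sum
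over the gluings with our pattern is at most
$\tr(AA'A'')\le|a||a'||a''|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:haagerup}]
Let $d$ be large, $2\le l\le2\log^2d$, and $a,a'\in\ell_2(\cN_l)$. By
\eqref{eq:product}, $M(a)M(a')=M(a\star a')$, where
$a\star a'\in\ell_2(\cN_{2l})$ is given by
\[
 (a\star a')(D'')=\sum_{\text{gluings yielding }D''}
 \frac{d^{-\delta/2}\omega(D'')}{\omega(D)\omega(D')}\,a(D)\,a'(D').
\]
By duality and Lemmas \ref{lem:weights} and \ref{lem:count},
\begin{equation}\label{eq:algebra}
 |a\star a'|\le|a||a'|\sum_{t\ge0}l^{C(t+1)}\min(1,d^{\,q-t/4})
 \le l^{C_1}|a||a'| .
\end{equation}
In the last step we used $l^Cd^{-1/4}\le1/2$, which makes the terms
decrease geometrically from $t=4q$ on. The constant $C_1$ depends only
on $q$.

The adjoint of $M_D$ is the matrix of the network obtained by exchanging
the terminals and applying $\iota$ to all slots. This involution of
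$\cN_l$ preserves $\omega$. Hence $M(a)^*=M(a^*)$ for some $a^*$ with
$|a^*|=|a|$.

Now let $2\le j\le\log d$ and $a_0\in\ell_2(\cN_j)$. Define
$a_{i+1}=a_i^*\star a_i$, so that $a_i\in\ell_2(\cN_{2^ij})$ and
$\|M(a_i)\|=\|M(a_0)\|^{2^i}$. Stop at the index $i$ for which $p=2^i$
satisfies $\log d\le p<2\log d$. By \eqref{eq:algebra},
\[
 |a_i|^{1/p}\le|a_0|\prod_{b\ge0}(2^bj)^{C_12^{-b-1}}
 =(2j)^{C_1}|a_0| .
\]
Lemma \ref{lem:HS} then gives
\[
 \E\|M(a_0)\|\le\big(\E|M(a_i)|^2\big)^{1/(2p)}
 \le(2d^q)^{1/(2p)}(2j)^{C_1}|a_0|\le j^C|a_0| .
\]
It remains to take $a_0(D)=d^{-\lambda(D)/2}a_D$ for connected networks,
and $a_0(D)=0$ otherwise.
\end{proof}

\end{document}
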